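# Forward Euler Attains the Optimal Complexity Exponent on Smooth Rescaled Gradient Flows with $q>2$

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Romero, Benosman and Pappas bounded the cost of minimizing a gradient dominated function of order $p$ by applying an ODE solver of order $\nu$ to the $q$-rescaled gradient flow. We determine how far their exponents can be improved when $q>2$, the rescaled field has $\nu\ge2$ bounded derivatives, and gradient dominance holds on a sublevel set. Let $q_\nu=1+\nu(q-1)$. With suitable step sizes, forward Euler needs $\mathcal O(\varepsilon^{-(p-q_\nu)/(p(q_\nu-1))})$ gradients if $p>q_\nu$, $\mathcal O(\log\frac1\varepsilon)$ if $q<p\le q_\nu$, and $\mathcal O(\log\log\frac1\varepsilon)$ if $p=q$, independently of the dimension. If the dimension is unrestricted and the derivative bound is not too small, the first and last rates are optimal among deterministic algorithms, even those that query derivatives of all orders. The main tool is a rigidity theorem, which shows that a smooth rescaled field rules out narrow ravines.**

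## I. Introduction

A common way to design an optimization algorithm is to discretize an ODE whose trajectories converge quickly. The continuous-time rate then serves as a benchmark, which more accurate solvers approach more closely. Romero, Benosman and Pappas [1] made this quantitative for generic solvers. One of their case studies is the *$q$-rescaled gradient flow* of [2],

$$\dot x=-F(x),\qquad F:=\frac{\nabla f}{\|\nabla f\|^{\frac{q-2}{q-1}}},\tag{1}$$

with $F=0$ at stationary points. Under gradient dominance of order $p>q$, the flow reaches accuracy $\varepsilon$ in time $\mathcal O(\varepsilon^{-\chi_1})$, where $\chi_1=\frac{p-q}{p(q-1)}$. When $F$ is Lipschitz and $C^\nu$, [1, Thm. 2] gives $\mathcal O(\varepsilon^{-\chi_1(1+1/\nu)-1/\nu})$ steps for a solver of order $\nu$. For $p=q$, it gives $\mathcal O(\varepsilon^{-1/\nu}\log\frac1\varepsilon)$ steps.

That theorem imposes smoothness on $F$, as a solver requires, and not on $f$. We show that for $q>2$ this hypothesis has strong geometric consequences. Set

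$$q_\nu:=1+\nu(q-1),\qquad \chi:=\frac{p-q_\nu}{p\,(q_\nu-1)}.\tag{2}$$

Our contributions assume $q>2$, bounds on the first $\nu\ge2$ derivatives of $F$, and gradient dominance on a sublevel set.

1. If $F$ is large on a ball compared with its Taylor remainder of order $\nu$, then the direction of $\nabla f$ is nearly constant on a concentric ball of comparable radius, in every dimension. This is false for $q=2$.
2. Forward Euler with suitable step sizes needs $\mathcal O(\varepsilon^{-\chi})$ gradients for $p>q_\nu$. It converges linearly for $q<p\le q_\nu$ and quadratically for $p=q$.
3. If the derivative bound exceeds a constant and the dimension is unrestricted, every deterministic algorithm needs $\Omega(\varepsilon^{-\chi})$ queries for $p>q_\nu$, and $\Omega(\log\log\frac1\varepsilon)$ queries for $p\ge q$. This includes implicit and multiderivative schemes.

For $p>q_\nu$, the optimal exponent is thus the continuous-time exponent of a different flow, namely (1) with $q_\nu$ in place of $q$. For $(p,q,\nu)=(6,3,2)$, the exponent in [1] is $7/8$, the continuous-time exponent is $1/4$, and the optimal exponent is $1/24$.

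The closest upper bounds are due to Wilson, Mackey and Wibisono [3]. Under a strong smoothness condition, they prove a descent inequality for Euler steps on (1) that reproduces the continuous-time rates. The closest lower bound is due to Masiha, Kiyavash and Thiran [4]. They show that $\chi_1$ is optimal for first-order methods when $q=2$ and only a Lipschitz gradient is assumed.

When higher smoothness is imposed on $f$ itself, tensor methods find stationary points at the optimal rate [5], [6], and gradient methods are provably slower [7], [8]. In our setting, higher derivatives do not improve the exponent. Davis, Drusvyatskiy and Jiang [9] obtain nearly linear local rates under quartic growth by following a ravine with alternating short and long steps. Our rates come from showing that narrow ravines are absent.

*Structure of the paper*

Section II defines the function class and the oracle model. Section III proves the rigidity theorem, using an algebraic result established in the Appendix. Section IV derives the upper and lower bounds. Section V lists what remains open.

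## II. Problem Formulation

Fix real numbers $q>2$, $p>1$ and $M,\mu,\Delta>0$, and an integer $\nu\ge2$. Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with a nonempty set $\mathcal X^\star$ of minimizers, and write $V=f-f^\star$. Note that $\nabla f=\|F\|^{q-2}F$. Derivatives are measured in operator norm.

**Assumption 1** (Regularity of the field). $F$ is $C^\nu$ on $\mathbb R^n$, and $\|D^kF\|\le M$ for $1\le k\le\nu$.

**Assumption 2** (Gradient dominance). Wherever $V\le2\Delta$,

$$\|\nabla f\|\ge\kappa\,V^{1-1/p},\qquad \kappa:=\Big(\frac p{p-1}\Big)^{1-1/p}\mu^{1/p}.\tag{3}$$

**Example 1.** Let $p>q_\nu$, so that $m:=\frac{p-1}{q-1}>\nu$. If $u$ is smooth and has no stationary points, then the field of $f=|u|^p$ is $\operatorname{sign}(u)|u|^m$ times a smooth field. It is therefore $C^\nu$, with bounded derivatives on bounded sets. By homogeneity, the same holds for $f=\|Ax-b\|^p$ when $Ax=b$ is solvable.

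**Remark 1.** In [1, Thm. 2], inequality (3) is global and $\nabla f$ is bounded. Only constant functions satisfy both conditions. Indeed, $V$ is then bounded, so there are points with $V$ arbitrarily close to $\sup V$ and arbitrarily small gradient. We therefore localize (3), as [4] does for a similar reason. Our upper bounds do not need a bounded gradient, and our hard examples have one.

The following standard estimates show that the finite-time case $q>p$ of [1, Thm. 2] is empty even after localization.

**Proposition 1.** *Under Assumptions 1 and 2, let $\delta(x)=\operatorname{dist}(x,\mathcal X^\star)$. Then $V\le M^{q-1}\delta^q$ everywhere, and $\delta\le\frac p\kappa V^{1/p}$ wherever $V\le2\Delta$. If $q>p$, then $f$ is constant.*

*Proof.* For the first bound, integrate $\|\nabla f\|\le(M\delta)^{q-1}$ along the segment to a nearest minimizer. For the second, note that along (1) we have $\frac{d}{dt}V^{1/p}\le-\frac\kappa p\|\dot x\|$ while $0<V\le2\Delta$. The trajectory thus has length at most $\frac p\kappa V^{1/p}$. Its limit is an equilibrium, hence a minimizer by (3). If $q>p$, the two bounds are incompatible with small positive values of $V$, so $V\equiv0$ by connectedness. ∎

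**Problem 1.** Let $\mathcal F$ consist of all functions, in all dimensions, that satisfy Assumptions 1 and 2. A deterministic algorithm is given the parameters of $\mathcal F$ and a point $x_0$ with $V(x_0)\le\Delta$. A query at $x$ returns the germ of $f$ at $x$, including the value and all derivatives that exist. We seek the least number $N^\star(\varepsilon)$ of queries that guarantees an output with $V\le\varepsilon$ for every $f\in\mathcal F$.

All rates refer to $\varepsilon\to0$. Hidden constants, and generic constants $c,C>0$, depend at most on $p,q,\nu,M,\mu,\Delta$.

## III. Combining Smoothness and Gradient Structure

Let $S=\|F\|^2$, $\omega=\langle F,\mathrm dx\rangle$ and $\beta=\frac{q-2}2>0$. Since $S^\beta\omega=\mathrm df$ is closed,

$$S\,\mathrm d\omega+\beta\,\mathrm dS\wedge\omega=0.\tag{4}$$

This identity is trivial where $F=0$. Elsewhere it says that $(I+(q-2)\hat F\hat F^\top)DF$ is symmetric, where $\hat F=F/\|F\|$. It is polynomial in $F$ and $DF$, and it is preserved by translations, dilations and multiplication of $F$ by a constant. We first study its polynomial solutions (Sec. III-A), and then pass to smooth ones (Sec. III-B).

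### A. Preliminaries: Polynomial Fields

Let $H$ be a real Hilbert space and $P:H\to H$ a nonzero continuous polynomial. We write $P_x$ for the nonzero homogeneous part of lowest degree of $P(x+\cdot)$. Its degree is the *order* of $P$ at $x$.

**Definition 1.** $P$ is *flat* if $P(x)=\psi(\langle e,x\rangle)\,e$ for a unit vector $e$ and a univariate polynomial $\psi\ge0$. We call $e$ the *direction* of $P$.

The direction is unique. If $P$ is flat, then its top-degree part and each $P_x$ are positive multiples of $\langle e,\cdot\rangle^ke$ with $k$ even. They are therefore flat with the same direction.

**Proposition 2.** *If $P$ satisfies (4) and $P_x$ is flat for every $x\in H$, then $P$ is flat.*

In particular, a polynomial solution without zeros has constant direction. The proof is in the Appendix.

### B. Main Result

**Theorem 1** (Rigidity). *For every $\theta>0$ there is $c_0=c_0(q,\nu,\theta)\in(0,\frac12]$ with the following property. Let $F$ be a $C^\nu$ field on the open unit ball of any $\mathbb R^n$. Suppose that $\|F\|^{q-2}F$ is a gradient, $\|F\|\ge1$ and $\|D^\nu F\|\le1$. Then*

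$$\|\hat F(x)-\hat F(0)\|\le\theta\qquad\text{whenever }\|x\|\le c_0 .$$

No bound is imposed on the derivatives of order below $\nu$. The theorem fails for $q=2$, as shown by the ravine $f=x_1+Kx_2^2$ with $K$ large.

The proof is a blow-up argument with point selection, a technique familiar from elliptic equations [10]. An ultraproduct makes it independent of the dimension.

*Proof.* Suppose not. Then there are such fields $F_j$ on $\mathbb R^{n_j}$, and points $y_j$, with $\|y_j\|\to0$ and $\|\hat F_j(y_j)-\hat F_j(0)\|>\theta$.

All limits below are along a fixed free ultrafilter, and statements about $j$ are required only on a set in that ultrafilter. Bounded sequences $u_j\in\mathbb R^{n_j}$, modulo null sequences, form a Hilbert space $H$, whose elements we write $[u_j]$. A bounded sequence of $k$-linear maps induces a $k$-linear map on $H$, whose norm is the limit of their norms. See [11] for this construction.

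For $0\le i<\nu$, put $\alpha_{i,j}(x)=\|D^iF_j(x)\|/i!$. A *window* is a sequence $(x_j,s_j)$ with $\|x_j\|\to0$ and $0<s_j\to0$. Its *blow-up* is

$$P([u_j])=\big[F_j(x_j+s_ju_j)/a_j\big],\qquad a_j:=\max_{i<\nu}\alpha_{i,j}(x_j)s_j^i\ge1 .$$

The Taylor coefficients of order below $\nu$ of the rescaled fields at $0$ have maximal norm one, and their $\nu$-th derivatives are bounded by $s_j^\nu\to0$. Hence $P$ is a nonzero continuous polynomial of degree below $\nu$. Its derivatives at $[u_j]$ are induced by those of the rescaled fields at $u_j$, so $P$ satisfies (4).

Up to a positive factor, we can perform two operations on blow-ups.

- **(a)** Replacing $x_j$ by $x_j+s_ju_j$, with $u_j$ bounded, replaces $P$ by $P([u_j]+\cdot)$.
- **(b)** Let $P$ have order $k$ at $0$, and put $\epsilon_j=\frac1j+\sum_{i<k}\alpha_{i,j}(x_j)s_j^i/a_j\to0$. Replacing $s_j$ by $\epsilon_j^{1/\nu}s_j$ replaces $P$ by $P_0$. Indeed, relative to the term of degree $k$, lower terms are $\mathcal O(\epsilon_j^{1-k/\nu})$ and higher terms are $\mathcal O(\epsilon_j^{1/\nu})$.

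*Step 1: Every blow-up is flat.* We use induction on the degree $k$, the case $k=0$ being clear.

Suppose first that $P$ has order below $k$ at every point. By (a) and (b), each $P_x$ is a positive multiple of a blow-up of smaller degree. It is flat by induction, so $P$ is flat by Proposition 2.

Otherwise, by (a), we may assume that $P$ is homogeneous of degree $k$. Define the positive continuous functions

$$\ell_j(x)=\max_{i<k}\Big(\frac{\alpha_{i,j}(x)}{\alpha_{k,j}(x_j)}\Big)^{1/(k-i)}.\tag{5}$$

Homogeneity gives $\eta_j:=(\ell_j(x_j)/s_j)^{1/2}\to0$. Let $x_j'$ minimize $\ell_j(x)+\eta_j\|x-x_j\|$ over $\|x-x_j\|\le s_j$, and put $s_j'=\ell_j(x_j')$. Comparison with $x_j$ gives $\|x_j'-x_j\|\le\eta_js_j$ and $s_j'\le\eta_j^2s_j$. For bounded $u_j$, minimality then gives

$$\ell_j(x_j'+s_j'u_j)\ge s_j'\,(1-\eta_j\|u_j\|).\tag{6}$$

The window $(x_j',s_j)$ still has blow-up $P$. Let $P'$ be the blow-up of $(x_j',s_j')$. In this smaller window, relative to $\alpha_{k,j}(x_j)(s_j')^k$, the terms of degree above $k$ tend to zero. Those of degree below $k$ have norm at most one by (5). So $P'$ has degree $k$ and top-degree part $P$. By (6),

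$$\max_{i<k}\big(\|D^iP'(u)\|/i!\big)^{1/(k-i)}\ge1\qquad\text{for every }u\in H .$$

Thus $P'$ has order below $k$ everywhere, and it is flat by the first case. So is its top-degree part $P$.

*Step 2: The blow-up of $(x_j,s_j)$ has direction $[\hat F_j(x_j)]$.* We use induction on its order $k$ at $0$, the case $k=0$ being clear.

For $k\ge1$, define $\ell_j$ by (5), so that $\ell_j(x_j)/s_j\to0$. The blow-up of $(x_j,\ell_j(x_j))$ has a positive multiple of $P_0$ as its top-degree part. By Step 1 it is flat, so it has the same direction as $P$. It also has a term of degree below $k$ and norm one. The induction hypothesis therefore applies to it.

*Step 3.* By (a), the blow-ups of $(0,\|y_j\|)$ and $(y_j,\|y_j\|)$ have the same direction. Step 2 gives $[\hat F_j(0)]=[\hat F_j(y_j)]$, a contradiction. ∎

## IV. The Complexity of the Rescaled Gradient Flow

### A. Upper Bounds

For $0<\lambda\le\Delta$, define

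$$\phi_\lambda=\big(\kappa(\lambda/2)^{1-1/p}\big)^{\frac1{q-1}},\qquad r_\lambda=\Big(\frac{\phi_\lambda}{4M}\Big)^{1/\nu}.$$

By (2), the product $r_\lambda\phi_\lambda^{q-1}$ is a constant multiple of $\lambda^{1+\chi}$.

**Proposition 3.** *There is $\gamma>0$, depending only on the parameters of $\mathcal F$, with the following property. Let $f\in\mathcal F$, $0<\lambda\le V(x)\le\Delta$ and $e=\hat F(x)$. Then some $t_*\in(0,r_\lambda]$ satisfies*

$$\langle F(x-te),e\rangle\ge\tfrac34\phi_\lambda\quad(0\le t\le t_*),\qquad f(x)-f(x-t_*e)\ge\gamma\min\{\lambda,\lambda^{1+\chi}\}.\tag{7}$$

*Proof.* Write $\phi=\phi_\lambda$ and $r=r_\lambda$. Let $s\in(0,r]$ be the largest radius such that $|V-V(x)|\le V(x)/2$ on the closed ball $B=B(x,s)$. On $B$ we have $\|F\|\ge\phi$ by (3).

Apply Theorem 1 to $F(x+s\,\cdot)/\phi$ with $\theta=\frac14$, and put $b=c_0s/4$. Then $\|\hat F-e\|\le\frac14$ on $B(x,4b)$. This gives the first inequality in (7) with $t_*=4b$.

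We next compare means and maxima. If $I'\subset I\subset B$ are segments with $|I'|\ge\frac{c_0}8|I|>0$, then

$$\max_I\|F\|\le Ca,\qquad\text{where}\quad a^{q-1}:=\frac1{|I'|}\int_{I'}\|F\|^{q-1}.\tag{8}$$

To see this, split $I'$ into $2\nu$ equal parts. In every second part, choose a point where $\|F\|^{q-1}\le2\nu a^{q-1}$. Lagrange interpolation at these $\nu$ separated points gives $\max_I\|F\|\le Ca+M(2s)^\nu$. Finally, $M(2s)^\nu\le2^\nu\phi\le2^\nu a$.

Let $K=\max_B\|F\|$. Apply (8) to the segment joining $x-2be$ to a point where $K$ is attained. This gives $y\in B(x-2be,b)$ with $\|F(y)\|\ge cK$.

The segments from $x$ to $y$ and from $y$ to $x-4be$ lie in $B(x,4b)$. Both make an angle of at most $30^\circ$ with $-e$. Along them, $f$ decreases at rate at least $(\frac{\sqrt3}2-\frac14)\|F\|^{q-1}$. The first has length at least $b$, so (8) yields

$$f(x)-f(x-4be)\ge c\,sK^{q-1}.$$

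If $s=r$, then $sK^{q-1}\ge r\phi^{q-1}=c\lambda^{1+\chi}$. If $s<r$, then $|V-V(x)|=V(x)/2$ somewhere in $B$, and hence $sK^{q-1}\ge\lambda/2$. ∎

**Theorem 2.** *Let $p\ge q>2$, $f\in\mathcal F$ and $V(x_0)\le\Delta$. There is a step size rule, using the parameters of $\mathcal F$ and at most $\nu$ gradients per step, for which the forward Euler scheme $x_{k+1}=x_k-h_kF(x_k)$ satisfies $V(x_N)\le\varepsilon$ with*

$$N=\begin{cases}\mathcal O(\varepsilon^{-\chi}),&p>q_\nu,\\ \mathcal O(\log\frac1\varepsilon),&q<p\le q_\nu,\\ \mathcal O(\log\log\frac1\varepsilon),&p=q.\end{cases}\tag{9}$$

*The same iteration bounds hold for exact line search, provided the minima along the search rays are attained.*

*Proof.* We stop if $F(x_k)=0$, since $x_k$ is then a minimizer.

Given a level $\lambda$, let $e=\hat F(x_k)$. Let $\pi$ be the polynomial of degree below $\nu$ that interpolates $t\mapsto\langle F(x_k-te),e\rangle$ at $t=ir_\lambda/\nu$, for $0\le i<\nu$. Its error on $[0,r_\lambda]$ is at most $Mr_\lambda^\nu=\phi_\lambda/4$. Take the largest $t\le r_\lambda$ such that $\pi\ge\phi_\lambda/2$ on $[0,t]$, or $t=0$ if there is none. Set $h_k=t/\|F(x_k)\|$.

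The function $f$ is nonincreasing along the whole step. If $V(x_k)\ge\lambda$, then $t\ge t_*$, so the decrease is at least that in (7).

Use the levels $\lambda_i=2^{-i}\Delta$ for $i=1,2,\dots$, spending $\lceil\gamma^{-1}\max\{1,\lambda_i^{-\chi}\}\rceil$ steps at level $i$. By induction, $V\le\lambda_i$ after level $i$. Summing gives $\mathcal O(\varepsilon^{-\chi})$ steps if $\chi>0$, and $\mathcal O(\log\frac1\varepsilon)$ steps otherwise.

Now let $p=q$. Run the preceding rule for a constant number of steps, so that $V$ is below a small constant. Let $x$ be the current point, $x^\star$ a nearest minimizer, $\delta=\|x-x^\star\|$ and $A=DF(x^\star)$.

Evaluate (4) at $x^\star+su$ and let $s\downarrow0$. This shows that $(I+(q-2)ee^\top)A$ is symmetric for every unit vector $e$ in the range of $A$. Hence

$$\langle Ae,w\rangle=(q-1)\langle e,Aw\rangle\qquad\text{for all }w\perp e .$$

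If $w$ is orthogonal to the range, this gives $Aw=0$. If $w\perp e$ is a unit vector in the range, exchanging $e$ and $w$ gives $\langle Ae,w\rangle=0$, because $(q-1)^2\ne1$. Thus $A=a\Pi$ for a scalar $a$ and an orthogonal projection $\Pi$, and

$$F(y)=a\Pi(y-x^\star)+\mathcal O(\|y-x^\star\|^2).\tag{10}$$

By (3) and Proposition 1, $\|F(x)\|\ge c\delta$. For small $\delta$, it follows that $\Pi\neq0$ and $c/2\le|a|\le M$. Also $a>0$, since $x^\star$ is a minimizer.

Equation (10) gives $\Pi F(x)=F(x)+\mathcal O(\delta^2)$, and then $F(x)-F(x-F(x))=aF(x)+\mathcal O(\delta^2)$. We take the Steffensen-type step size

$$h=\frac{\|F(x)\|}{\|F(x)-F(x-F(x))\|}=\frac1a+\mathcal O(\delta),$$

which costs two gradients. The point $y=x-hF(x)$ satisfies $\|y-x^\star\|=\mathcal O(\delta)$, so $V(y)\le2\Delta$. By (10), $\|F(y)\|=\mathcal O(\delta^2)$. Therefore

$$V(y)\le C\|F(y)\|^q\le C\delta^{2q}\le CV(x)^2,$$

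which gives the last case of (9).

From any point, exact line search decreases $f$ at least as much as these rules. It therefore satisfies the same one-step inequalities. ∎

**Remark 2.** With exact line search, the scheme is classical steepest descent, which uses none of the parameters. It attains (9) for every $(p,q,\nu)$ for which the assumptions hold.

### B. Lower Bounds

**Theorem 3.** *Let $p\ge q>2$. There is $M_0=M_0(p,q,\nu,\mu,\Delta)$ such that the following hold for $M\ge M_0$, even among functions with bounded gradient.*

- *If $p>q_\nu$, then $N^\star(\varepsilon)=\Omega(\varepsilon^{-\chi})$, already in dimension $\mathcal O(\varepsilon^{-\chi})$.*
- *In all cases $N^\star(\varepsilon)=\Omega(\log\log\frac1\varepsilon)$, already in dimension one.*

The first construction adapts the chain and resisting oracle of [6]. We must remove all nonoptimal stationary points and control the derivatives of $F$. The second adapts the classical adversary for root finding [12].

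*Proof.* We construct functions satisfying

$$\|D^kF\|\le C\quad(0\le k\le\nu),\qquad\|\nabla f\|\ge c\min\{1,V^{1-1/p}\},\tag{11}$$

where $c,C$ depend only on $p,q,\nu$. Multiplying $f$ by a large constant $\Lambda=\Lambda(p,q,\nu,\mu,\Delta)$ then gives Assumption 2. It also gives Assumption 1 with $M_0=C\Lambda^{1/(q-1)}$. We count the output as one further query.

*Step 1: The chain.* Let $p>q_\nu$, so that $m=\frac{p-1}{q-1}>\nu$. Fix smooth nondecreasing functions $\Gamma$ and $\Phi$ such that:

- $\Gamma=0$ on $(-\infty,\frac12]$ and $\Gamma=1$ on $[1,\infty)$;
- $\Phi=0$ on $(-\infty,-2]$, $\Phi(t)=t+2$ on $[-1,1]$, and $\Phi=4$ on $[2,\infty)$.

Let $T$ be a large integer and let $v_1,\dots,v_T\in\mathbb R^{2T}$ be orthonormal. Write $y_i=\langle v_i,y\rangle$ and $y_0=1$. Define

$$W(y)=\sum_{i=1}^T\Gamma(y_{i-1})\Phi(y_i),\qquad\zeta(y)=1-\Gamma\Big(\frac{\|y\|^2}{10T}\Big),\qquad u=2T-\zeta W+\frac{\|y\|^2}{10}.$$

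We claim that

$$\|\nabla u\|\ge\tfrac15\qquad\text{wherever }u>-T/2.\tag{12}$$

We have $\nabla u=-\zeta\nabla W+\xi(y)y$ with $\xi\ge\frac15$. Each partial derivative $\partial_iW$ is nonnegative, and it vanishes when $|y_i|\ge2$.

If $\|y\|^2\ge5T$, project onto the orthogonal complement of $\{v_i:|y_i|<2\}$. This gives $\|\nabla u\|\ge\frac15\sqrt{\|y\|^2-4T}\ge\frac15$.

If $\|y\|^2<5T$, then $\zeta=1$ and $\xi=\frac15$. When all $y_i\ge1$, we have $W\ge3T$ and so $u\le-T/2$. Otherwise, the first index $i$ with $y_i<1$ satisfies $\partial_iu\le-\Phi'(y_i)+y_i/5\le-\frac15$. This proves (12).

Next, $0\le W\le4T$. For a unit vector $w$ and $1\le k\le\nu+1$, we have $|D^kW[w,\dots,w]|\le C\sum_i|\langle v_i,w\rangle|^k$. This is at most $C\sqrt T$ for $k=1$, and at most $C$ for $k\ge2$. Also $\|D^k\zeta\|\le CT^{-k/2}$. By polarization and the product rule, on $\|y\|^2\le10T$,

$$|u|\le CT,\qquad\|\nabla u\|\le C\sqrt T,\qquad\|D^ku\|\le C\quad(2\le k\le\nu+1).\tag{13}$$

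*Step 2: The function near the origin.* Put $r=T^{-m/(m-\nu)}$ and $R_0=r\sqrt{10T}$. Then

$$(rT)^m=r^\nu,\qquad(rT)^p=T^{-1/\chi},\qquad R_0\le4rT\to0 .$$

For $\|x\|\le R_0$, let $f(x)=\frac1p\big(r\,u(x/r)\big)_+^p$. It vanishes at $r\sum_iv_i$. With $J(g)=g/\|g\|^{\frac{q-2}{q-1}}$, its field is

$$F(x)=r^\nu\,(u/T)_+^m\,J(\nabla u)\Big|_{y=x/r}.\tag{14}$$

This is $C^\nu$ by (12) and $m>\nu$.

We have $\|D^kJ(g)\|\le C\|g\|^{\frac1{q-1}-k}$, and $\frac1{q-1}<1$. On $\{u\ge0\}$, (12) and (13) therefore show that $J(\nabla u)$ is $\mathcal O(\sqrt T)$, with $y$-derivatives of orders $1,\dots,\nu$ that are $\mathcal O(1)$. The factor $(u/T)_+^m$ is $\mathcal O(1)$, and its derivatives of these orders are $\mathcal O(T^{-1/2})$.

It follows that $\|D^kF\|\le Cr^{\nu-k}\le C$ for $1\le k\le\nu$, and $\|F\|\le Cr^\nu\sqrt T\le C$. Finally, (12) gives $\|\nabla f\|\ge\frac15(pf)^{1-1/p}$.

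*Step 3: Radial extension.* For $R=\|x\|\ge R_0$, formula (14) equals $\varphi_1(R)x/R$, where

$$\varphi_1(R)=r^\nu\Big(2+\frac{R^2}{R_0^2}\Big)^m\Big(\frac R{5r}\Big)^{\frac1{q-1}} .$$

Put $\varphi_2(R)=(\frac R{1+R})^\nu$ and $\varphi=\varphi_1+\Gamma(\frac R{2R_0})(\varphi_2-\varphi_1)$. Extend $f$ by

$$f(x)=\frac{(3rT)^p}p+\int_{R_0}^{\|x\|}\varphi^{q-1}.$$

Then $f^\star=0$. The field is globally $C^\nu$, because it is a smooth blend of (14) and $\varphi_2(R)x/R$.

On $[R_0,2R_0]$ we have $\varphi_1\le Cr^\nu T^{\frac1{2(q-1)}}$ and $\varphi_2\ge cr^\nu T^{\nu/2}$. For large $T$, we thus have $\varphi_1\le\varphi_2$ there. Consequently $\varphi$ is nondecreasing, and $|\varphi^{(k)}(R)|\le C\min\{1,R^\nu\}R^{-k}$ for $0\le k\le\nu$. This gives the derivative bounds in (11).

For $R_0\le R\le1$, put $\bar R=\max\{R,rT\}$. We have $\varphi(R)\ge\varphi(R_0)\ge c(rT)^m$. If $R\ge2R_0$, we also have $\varphi(R)\ge cR^\nu\ge cR^m$. Since $2R_0\le8rT$, these give $\|\nabla f\|\ge c\bar R^{p-1}$. By monotonicity of $\varphi$,

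$$V\le C(rT)^p+R\|\nabla f\|\le C\bar R\,\|\nabla f\|\le C\|\nabla f\|^{\frac p{p-1}} .$$

For $R\ge1$ we have $\|\nabla f\|\ge c$. This completes the proof of (11).

*Step 4: The resisting oracle.* Take $x_0=0$, which satisfies $\Lambda f(0)\le\Delta$ for large $T$. Suppose the algorithm makes at most $T/4$ queries $z_1,z_2,\dots$. On receiving $z_k$, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and $z_1,\dots,z_k$. At the end, choose the remaining $v_i$ orthogonal to all queries. Dimension $2T$ suffices for these choices.

Near $z_k/r$, the terms of $W$ with index above $k$ vanish. The germ of $f$ at $z_k$ thus depends only on $v_1,\dots,v_k$, so the answers are well defined and consistent.

Moreover, $W(z_k/r)\le4k\le T$, so $u(z_k/r)\ge T$. Hence $f(z_k)\ge(rT)^p/p=T^{-1/\chi}/p$, and this also holds when $\|z_k\|>R_0$. Taking $T$ to be a small constant multiple of $\varepsilon^{-\chi}$ proves the first assertion.

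*Step 5: Dimension one.* Let $F_0$ be smooth and nondecreasing, equal to $x$ on $[-1,1]$, and locally constant outside $[-2,2]$. Put $f_0(x)=\int_0^x|F_0|^{q-2}F_0$. Fix a smooth function $b$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\eta>0$ be a small constant. Set $x_0=z_0=0$, and choose $\ell_0\in(0,1]$ with $\Lambda\ell_0^q\le\Delta$.

Suppose that $f_k=|x-z_k|^q/q$ on $I_k=(z_k-\ell_k,z_k+\ell_k)$. On receiving the next query, put $z_{k+1}=z_k\pm\eta\ell_k^\nu$, on a side of $z_k$ that does not contain the query. Set $\ell_{k+1}=\eta\ell_k^\nu/2$, and answer according to

$$f_{k+1}(x)=f_k\Big(x-(z_{k+1}-z_k)\,b\Big(\frac{x-z_k}{\ell_k}\Big)\Big).$$

On the middle half of $I_k$, which contains $I_{k+1}$, this equals $|x-z_{k+1}|^q/q$. The closure of $I_{k+1}$ contains no query made so far, so later changes do not affect any answer.

With $t=(x-z_k)/\ell_k$ and $\sigma=\pm\eta\ell_k^{\nu-1}$, the new field on $I_k$ is

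$$\ell_k\,(t-\sigma b(t))\,(1-\sigma b'(t))^{\frac1{q-1}}.$$

For $i\le\nu$, its $i$-th derivative in $x$ differs from that of $x-z_k$ by at most $C\eta\ell_k^{\nu-i}$. So all the fields have uniformly bounded derivatives, and their slopes on $[-1,1]$ lie in $[\frac12,2]$. Hence $V\le2|F|^q$ on $[-1,1]$ and $|F|\ge1$ elsewhere. This gives (11), since $p\ge q$. Also $\Lambda f_k(0)\le\Delta$.

After $k$ queries, all queried points satisfy $f_k\ge\ell_k^q/q$. Since $\log(1/\ell_k)\le C\nu^k$, the second assertion follows. ∎

**Corollary 1.** *Let $p\ge q>2$ and $M\ge M_0$. Then*

$$\lim_{\varepsilon\to0}\frac{\log N^\star(\varepsilon)}{\log(1/\varepsilon)}=\max\{\chi,0\}.$$

*Moreover, $N^\star=\Theta(\varepsilon^{-\chi})$ for $p>q_\nu$, and $N^\star=\Theta(\log\log\frac1\varepsilon)$ for $p=q$.*

## V. Conclusion and Future Work

For $q>2$, the smoothness that a high-order solver requires of the rescaled field also keeps the gradient direction nearly constant over long distances. Long Euler steps exploit this and improve on the continuous-time rate. Under the conditions of Corollary 1, no deterministic method has a better exponent.

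Several questions remain open. For $q<p\le q_\nu$ the optimal exponent is zero, but our bounds leave a gap between $\log\log\frac1\varepsilon$ and $\log\frac1\varepsilon$. The constant in Theorem 1 comes from compactness, so it and the constants in Theorem 2 are not explicit. We have not treated randomized algorithms or the range $q\le2$.

## References

[1] O. Romero, M. Benosman, and G. J. Pappas, "ODE discretization schemes as optimization algorithms," in *IEEE Conference on Decision and Control*, 2022.

[2] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[3] A. C. Wilson, L. Mackey, and A. Wibisono, "Accelerating rescaled gradient descent: Fast optimization of smooth functions," in *NeurIPS*, 2019.

[4] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278, 2026.

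[5] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," *Math. Program.*, vol. 163, 2017.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: First-order methods," *Math. Program.*, vol. 185, 2021.

[8] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

[10] P. Poláčik, P. Quittner, and P. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Math. J.*, vol. 139, 2007.

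[11] S. Heinrich, "Ultraproducts in Banach space theory," *J. Reine Angew. Math.*, vol. 313, 1980.

[12] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numer. Math.*, vol. 20, 1973.

[13] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

## Appendix

### A. Proof of Proposition 2

Extend $P$ to the complexification $H_{\mathbb C}$. Write $z\cdot w$ for the complex bilinear extension of the inner product, $\|z\|$ for the Hermitian norm, and $S=P\cdot P$. Gradients are taken with respect to the bilinear form. Identity (4) continues to hold.

We show that, if $P$ is not flat, then $S$ vanishes on a complex hypersurface with isotropic normals. Moving along this hypersurface towards $H$ then gives a contradiction.

*Step 1: Factorization.* Choose $v\in H$ at which the top-degree part of $P$ is nonzero. The top-degree part of $S$ then has a value $s_0>0$ at $v$, and $\deg S=2\deg P$.

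On each finite-dimensional complex subspace $L\ni v$, factor $S/s_0$ into irreducible polynomials whose top-degree parts equal $1$ at $v$. Restriction to a smaller such subspace preserves the degree of every factor. Choose $L_0$ with the fewest factors, counted with multiplicity, and subject to this with the most distinct factors. For $L\supset L_0$, restriction to $L_0$ is then a bijection between the factors, and it preserves multiplicities.

The factors therefore fit together to give

$$S=s_0\prod_i\rho_i^{\sigma_i}\qquad\text{on }H_{\mathbb C},$$

where the $\rho_i$ are distinct irreducible polynomials on every $L\supset L_0$. Each polynomial $t\mapsto\rho_i(z+tv)$ is a monic divisor of $S(z+tv)/s_0$, whose roots are bounded for bounded $z$. So $\rho_i$ is bounded on bounded sets, and it is a continuous polynomial.

Let $g_i$ be the largest integer such that $\rho_i^{g_i}$ divides $P$, componentwise, on every $L\supset L_0$. Then $2g_i\le\sigma_i$. By enlarging $L_0$, we may assume that $\rho_i^{g_i+1}$ does not divide $P$ on any $L\supset L_0$.

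Suppose that $\sigma_i=2g_i$ for all $i$. Then $\prod_i\rho_i^{g_i}$ divides $P$ and has the same degree. So $P=\psi e$ on $H$, for a real unit vector $e$ and a real scalar polynomial $\psi$. Identity (4) becomes

$$(q-1)\psi^2\,\mathrm d\psi\wedge\langle e,\mathrm dx\rangle=0,$$

so $\psi$ depends only on $\langle e,x\rangle$. Its real zeros have even order, because every $P_x$ is flat. Thus $\psi$ has constant sign and $P$ is flat.

It remains to exclude a factor $\rho=\rho_i$ whose exponents satisfy $\sigma>2g$. Let $Z=\{\rho=0\}$, which is closed and nonempty.

*Step 2: Isotropic normals.* We follow Darboux's classical observation that the factors of an integrating factor define invariant hypersurfaces. Write $P=\rho^gQ$, $S=\rho^\sigma U$ and $\omega_0=Q\cdot\mathrm dz$. Dividing (4) by $\rho^{\sigma+g-1}$ gives

$$(g+\beta\sigma)\,U\,\mathrm d\rho\wedge\omega_0+\rho\,(U\,\mathrm d\omega_0+\beta\,\mathrm dU\wedge\omega_0)=0 .$$

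Here $g+\beta\sigma>0$, because $q>2$. At a point of $Z$ where $U$ and $Q$ are nonzero, $\nabla\rho$ is therefore a multiple of $Q$. At such a point we also have $Q\cdot Q=\rho^{\sigma-2g}U=0$. By irreducibility, these points are dense in $Z\cap L$ for every $L\supset L_0$. Hence

$$\nabla\rho\cdot\nabla\rho=0\qquad\text{on }Z.\tag{15}$$

*Step 3: Tangent cones.* Let $E=2(\deg\rho)^2$ and $b=2^{-E-5}$. Fix $z\in Z$ and a real unit vector $e$. Write vectors as $w=w'+te$ with $e\cdot w'=0$. We claim that the lowest-order part $\rho_z$ has a zero with $|t|>b\|w'\|$. After normalization, this gives a vector $w$ such that

$$\rho_z(w)=0,\qquad\|w\|=1,\qquad|e\cdot w|\ge b/2.\tag{16}$$

Suppose the claim fails, and let $k=\deg\rho_z\ge1$. Then $\rho_z(e)\ne0$, and all $k$ roots of $t\mapsto\rho_z(w'+te)$ satisfy $|t|\le b\|w'\|$. For $\|w'\|\le s$ and $|t|=2bs$, it follows that

$$|\rho_z(w)|\ge|\rho_z(e)|(bs)^k,\qquad\rho(z+w)-\rho_z(w)=\mathcal O(s^{k+1}).$$

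Fix a small $s$. By Rouché's theorem, for every $\|w'\|\le s$, the polynomial $t\mapsto\rho(z+w'+te)$ has a root in $|t|<2bs$ and none on the boundary circle.

Let $\mathcal R(w')$ be the resultant of $\rho(z+w'+te)$ and its $t$-derivative. It is a continuous polynomial of degree at most $E$. It is not identically zero, since $\rho$ depends on $t$ and is irreducible on every $L\supset L_0$. Where $\mathcal R\ne0$, the leading coefficient in $t$ is nonzero and all roots are simple.

Let $K=\sup_{\|w'\|\le s/2}|\mathcal R|>0$, and choose $w_0'$ in this ball with $|\mathcal R(w_0')|\ge K/2$. The maximum principle on complex lines through $0$ gives $|\mathcal R|\le2^EK$ on $\|w'\|\le s$. The Schwarz lemma then gives

$$|\mathcal R(w')-\mathcal R(w_0')|\le2^{E+2}K\,\|w'-w_0'\|/s\qquad\text{for }\|w'-w_0'\|\le s/2 .$$

So $\mathcal R$ has no zero in the open ball of radius $2^{-E-3}s$ about $w_0'$.

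Choose a root $\tau$ at $w_0'$ with $|\tau|<2bs$. It continues holomorphically over every complex disc of that radius centered at $w_0'$, and it stays in $|t|<2bs$. Cauchy's estimate gives $\|\nabla\tau(w_0')\|\le2^{E+4}b=\frac12$.

At the corresponding point of $Z$, we have $\nabla\rho=(\partial_t\rho)(e-\nabla\tau)$ with $\partial_t\rho\ne0$. By (15), $\nabla\tau\cdot\nabla\tau=-1$. This contradicts $\|\nabla\tau\|\le\frac12$ and proves (16).

*Step 4: Approaching the real subspace.* Ekeland's principle [13] states the following: if $G$ is continuous and bounded below on a nonempty complete metric space, and $\epsilon>0$, then some $z$ satisfies $G(z')\ge G(z)-\epsilon\operatorname{dist}(z',z)$ for all $z'$. It gives a point $z\in Z$ with

$$\|\operatorname{Im}z'\|\ge\|\operatorname{Im}z\|-\tfrac b4\|z'-z\|\qquad\text{for all }z'\in Z.\tag{17}$$

Suppose first that $z$ is real. Then $P_z$ is flat, with some direction $e$. The lowest-order part of $S$ at $z$ is a nonzero multiple of a power of $e\cdot w$, and $\rho_z$ divides it. Every zero of $\rho_z$ thus satisfies $e\cdot w=0$, contrary to (16).

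Suppose now that $z$ is not real. Take $e=\operatorname{Im}z/\|\operatorname{Im}z\|$ and $w$ as in (16). Since $\rho_z$ is homogeneous, we may multiply $w$ by a complex number of modulus one so that $\operatorname{Im}(e\cdot w)\le-b/2$.

Choose $u$ with $\rho_z(u)\ne0$, and let $k=\deg\rho_z$. As $s\downarrow0$, the polynomials $t\mapsto s^{-k}\rho(z+s(w+tu))$ converge to the nonzero polynomial $\rho_z(w+tu)$, which vanishes at $t=0$. Hurwitz's theorem gives points $z_s=z+sw+o(s)$ in $Z$. They satisfy

$$\|\operatorname{Im}z_s\|\le\|\operatorname{Im}z\|-\tfrac b2s+o(s),$$

contrary to (17). Both cases are impossible, so $P$ is flat. ∎
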